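# Historical Information Changes the Objective: What Stochastic Proximal Bundle Methods Minimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Decentralized Proximal Bundle Method (DPBM) of Zhu, Tian and Wu reuses past function values and gradients. When these come from random batches, its known error bound contains a constant that does not vanish with the step-size. In this work, we ask where the iterates actually go, and find that they solve a different problem. With the last $M$ cuts, the method minimizes the expected maximum of $M$ batch losses. With the two-cut model, or any other rule that keeps an aggregate cut, it minimizes the worst batch loss. We prove this for asynchronous networks and convex losses, with errors that vanish with the step-size. Under quadratic growth, the residual error is independent of the delays and has the sharp order. If all cuts are kept, a fixed step-size even gives almost sure convergence to the minimax solution. We also compute the bias for large batches and give a sharp rule for removing it. For $\ell_1$-regularized logistic regression with single-sample batches, ten cuts and 7% label noise suffice to drive the classifier to zero.

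## I. Introduction

In decentralized learning, the nodes of a network minimize a sum of local losses, each of which is an average over data. Zhu, Tian and Wu [1] proposed DPBM for this task. Each node replaces the linearization in proximal decentralized gradient descent (Prox-DGD) by a maximum of present and past linearizations, called cuts. In the stochastic variant, each cut comes from a fresh batch. Sampled cuts are also used in the asynchronous bundle method of Cederberg et al. [2].

For strongly convex problems, [1, Theorem 3] bounds the mean squared error of the stochastic DPBM by a geometric term plus a constant. The constant grows with the number of cuts and does not tend to zero with the step-size. Its source is known: a maximum of cuts from different batches can overestimate the mean loss. Liang, Monteiro and Zhang [3] carry this overestimate as a noise term in their bounds, and reduce it by averaging cuts. Asi and Duchi [4] build all the cuts of a model from one sample, so that it does not arise. However, an upper bound on the overestimate does not say whether the method misses the solution, or where it goes instead. This leads to our question, which to our knowledge has not been addressed:

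*Which function does a bundle method minimize when its cuts come from different batches?*

The answer is an expected maximum of losses. Objectives of this kind are targeted on purpose by Ordered SGD [5] and by the sampled-max method of Gladin et al. [6]. Those methods evaluate many fresh losses at the current point, and so obtain unbiased subgradients of their objective. DPBM evaluates one batch per update. Its other cuts are stale, are correlated with the iterate, and may survive only inside an aggregate, so those analyses do not apply.

This paper makes three contributions:

1. We identify the objective minimized by the Polyak, sliding-window, and two-cut models of [1]. The result needs no strong convexity (Theorem 1).
2. Under quadratic growth, we keep the geometric rate of [1] and replace its constant by a term of sharp order that is linear in the step-size and independent of the delays (Theorem 2). With full memory, no residual error remains (Theorem 3).
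3. We compute the bias for large batches (Theorem 4). We then show that it occurs for every admissible step-size, can erase a classifier, and can be removed by lowering the old cuts (Propositions 1–3).

### Paper Organization and Notation

Section II describes the problem and the method. Section III introduces the implicit objective, and Section IV states the convergence results. Section V works out examples, and Section VI concludes. All proofs are in the Appendix.

Norms are Euclidean unless marked otherwise, and $\|x\|_A^2=x^TAx$. A vector $\mathbf x\in\mathbb R^{nd}$ has blocks $x_1,\dots,x_n\in\mathbb R^d$. We write $a_+=\max\{a,0\}$ and $\operatorname{prox}_g(x)=\arg\min_y g(y)+\frac12\|y-x\|^2$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## II. Problem Formulation

### A. Decentralized Optimization with Sampled Losses

Node $i\in\{1,\dots,n\}$ has a set $\Xi_i$ of $N_i<\infty$ possible batches, batch losses $F_i(\cdot;\xi)$ with mean $f_i$, and a regularizer $h_i$. The network is described by a symmetric, doubly stochastic matrix $W=(w_{ij})$. For $\alpha>0$, let $Q=(I-W\otimes I_d)/\alpha$. Like Prox-DGD, DPBM is designed for the penalized consensus problem

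$$\operatorname*{minimize}_{\mathbf x}\ \sum_i\big(f_i(x_i)+h_i(x_i)\big)+\tfrac12\mathbf x^TQ\mathbf x. \tag{1}$$

We denote a solution by $\mathbf x^\star$.

**Assumption 1.** For all $i$ and $\xi\in\Xi_i$:

1. $F_i(\cdot;\xi)$ is convex and $L_i$-smooth, with $L_i>0$.
2. $h_i$ is the sum of a finite convex function $\tilde h_i$ and the indicator of a closed convex set $X_i$. Moreover, $\bigcap_jX_j\ne\emptyset$.
3. $F_i(\cdot;\xi)+h_i$ is coercive.

### B. Asynchronous Stochastic DPBM

Node $i$ starts at $x_i^0\in X_i$ and updates at the iterations $k\in\mathcal K_i$. At an update, it draws a batch $\xi_i^k$ and forms the cut

$$\ell_i^k(x)=F_i(x_i^k;\xi_i^k)+\langle\nabla F_i(x_i^k;\xi_i^k),x-x_i^k\rangle.$$

It then builds a model $m_i^k$ and sets

$$x_i^{k+1}=\arg\min_x\ m_i^k(x)+h_i(x)+\langle q_i^k,x\rangle+\frac{\|x-x_i^k\|^2}{2\gamma},\qquad q_i^k=\frac1\alpha\sum_jw_{ij}\big(x_i^k-x_j^{s_{ij}^k}\big). \tag{2}$$

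Here $0\le s_{ij}^k\le k$ and $s_{ii}^k=k$. For $k\notin\mathcal K_i$, $x_i^{k+1}=x_i^k$. We call the step-size *admissible* if

$$0<\gamma\le\big(L_i+(1-w_{ii})/\alpha\big)^{-1}\quad\text{for all }i.$$

This range contains the one in [1, Theorem 3].

**Assumption 2.** The step-size is admissible. The batches are independent, and $\xi_i^k$ is uniform on $\Xi_i$. The sets $\mathcal K_i$ and indices $s_{ij}^k$ are deterministic. Each $\mathcal K_i$ is infinite, and $s_{ij}^k\to\infty$ as $k\to\infty$.

The last sentence is *total asynchrony* [7]. We speak of *partial asynchrony* if, in addition, every node updates in any $B+1$ consecutive iterations and $s_{ij}^k\ge k-D$. Assumptions 1 and 2 hold throughout.

### C. Bundle Models

Each node has a *memory* $M_i\in\{1,2,\dots,\infty\}$. Let $S_i^k$ consist of the last $M_i$ elements of $\mathcal K_i\cap[0,k]$, or all of them if there are fewer. Each node uses one of two kinds of model.

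- **Window model.** Here $m_i^k=\max\{c_i,\ \ell_i^t:t\in S_i^k\}$, where $-\infty\le c_i\le\inf_{x,\xi}F_i(x;\xi)$. The case $M_i=1$ gives a stochastic gradient step or the Polyak model. Finite $M_i\ge2$ gives the cutting-plane and Polyak cutting-plane models used in the experiments of [1]. We call $M_i=\infty$ *full memory*.

- **Aggregate model.** At the first update, $m_i^k=\ell_i^k$. Afterwards, $m_i^k=\max\{\ell_i^k,\hat m_i^k\}$, where $\hat m_i^k$ is a maximum of finitely many affine minorants of the node's previous model and agrees with that model at $x_i^k$. Any measurable rule based on the draws so far may be used to choose $\hat m_i^k$. A single tangent gives the two-cut model of [1]. For aggregate models we set $M_i=\infty$, however few cuts are stored.

## III. The Implicit Objective

For independent uniform batches $\xi_1,\xi_2,\dots$, define

$$R_i^M(x)=\mathbb E\max_{1\le j\le M}F_i(x;\xi_j),\qquad R_i^\infty(x)=\max_{\xi\in\Xi_i}F_i(x;\xi).$$

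These convex functions increase with $M$ from $R_i^1=f_i$ to $R_i^\infty$. They are spectral risks in the sense of [8]: $R_i^M$ gives the $l$th smallest batch loss the weight $(l/N_i)^M-((l-1)/N_i)^M$.

Write $R_i=R_i^{M_i}$ and $\psi_i=R_i+h_i$. The *implicit objective* is

$$\Psi(\mathbf x)=\sum_i\psi_i(x_i)+\tfrac12\mathbf x^TQ\mathbf x. \tag{3}$$

It is closed, convex and coercive. We denote a minimizer by $\mathbf x^\circ$ and the minimum by $\Psi^\circ$.

We first confine the iterates to a ball. Fix $\bar z\in\bigcap_iX_i$. Choose $r>0$ such that $\Omega=\{x:\|x-\bar z\|\le r\}$ contains every $x_i^0$ and each of the bounded sets

$$\Big\{x:\min_\xi F_i(x;\xi)+h_i(x)\le R_i^\infty(\bar z)+h_i(\bar z)\Big\}. \tag{4}$$

Let $G$ bound the norms of all $\nabla F_i(\cdot;\xi)$ and all subgradients of $\tilde h_i$ on $\Omega$. Let $\Delta$ bound all differences $F_i(x;\xi)-F_i(x;\xi')$ on $\Omega$, and put $v=2G+2r/\alpha$. These constants do not depend on the step-size, the models, or the delays.

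**Lemma 1.** For every realization, $x_i^k\in\Omega\cap X_i$, each $m_i^k$ is $G$-Lipschitz, and $\|x_i^{k+1}-x_i^k\|\le v\gamma$.

*Proof.* See Appendix A.

Next, we measure how well the model represents $R_i$. For $k\in\mathcal K_i$, let

$$\varepsilon_i^k(z)=(R_i-m_i^k)(x_i^{k+1})+(m_i^k-R_i)(z).$$

Let $T_i$ be the number of uniform draws needed to see every element of $\Xi_i$, and define

$$H=\max_i\mathbb E\min\{M_i,T_i\},\qquad\text{so that}\quad 1\le H\le\max_i\min\{M_i,\ N_i(1+\ln N_i)\}.$$

To account for the initial updates, set

$$\delta_i^k=\Delta\,\mathbb P\big(\min\{M_i,T_i\}>|\mathcal K_i\cap[0,k]|\big),\qquad e_i^k=\sum_{t\in\mathcal K_i,\ t\ge k}\delta_i^t\le\Delta H.$$

**Lemma 2.** Let $k\in\mathcal K_i$. Let $z,z'$ be random points of $\Omega$ such that $z'$ is independent of $(\xi_i^t)_{t\in S_i^k}$ and $\|z-z'\|\le\kappa|S_i^k|\gamma$ for a constant $\kappa$. Then

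$$\mathbb E\,\varepsilon_i^k(z)\le(6v+4\kappa)GH\gamma+\delta_i^k.$$

The bound also holds, with $\kappa=0$, for every deterministic $z\in\mathbb R^d$.

*Proof.* See Appendix B.

*Remark 1.* Looking back to an earlier iterate to recover independence is a standard device [9]. Used directly, it costs $|S_i^k|\gamma$, which is unbounded when $M_i=\infty$. Lemma 2 pays this cost only when some batch is missing from the window.

## IV. Convergence Analysis

This section shows that the iterates minimize (3), and then compares (3) with (1).

### A. Convex Losses

**Theorem 1.** Under partial asynchrony, for all $k\ge1$,

$$\mathbb E\Psi(\mathbf x^k)-\Psi^\circ\le C\Big(\frac1{\gamma k}+(H\gamma)^{1/3}\Big).$$

The constant $C$ depends on the problem, $\mathbf x^0$, $B$ and $D$, but not on $k$, $\gamma$, or the models.

*Proof.* See Appendix C.

*Remark 2.* Since $H$ does not depend on $\gamma$, a small step-size makes the method accurate for $\Psi$. In particular, the two-cut model minimizes the worst batch loss, although it stores only two affine functions. Unlike [1, Theorem 3], Theorem 1 covers the $\ell_1$-regularized logistic regression problem used in the experiments of [1]. The proof takes the forward–backward envelope [10] as a potential, much as [11] takes the Moreau envelope.

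### B. Quadratic Growth

**Assumption 3.** For some $\theta>0$, all $i$, and all $x\in\Omega$,

$$\psi_i(x)-\psi_i(x_i^\circ)+\langle(Q\mathbf x^\circ)_i,x-x_i^\circ\rangle\ge\tfrac\theta2\|x-x_i^\circ\|^2.$$

Because $-(Q\mathbf x^\circ)_i\in\partial\psi_i(x_i^\circ)$, this holds when every $F_i(\cdot;\xi)+h_i$ is $\theta$-strongly convex. For finite memories, strong convexity of $f_i+h_i$, as assumed in [1], is also sufficient. Indeed, the draws in which all $M_i$ batches coincide contribute $N_i^{1-M_i}(f_i+h_i)$ to $\psi_i$, and the other draws contribute a convex function.

We count progress in epochs. Let $k_0=0$. Let $k_{l+1}$ be the least integer such that every node has an update in $[k_l,k_{l+1})$ from which on it reads only iterates with index at least $k_l$. Put $\iota(k)=\max\{l:k_l\le k\}$. Then $\iota(k)\to\infty$ under total asynchrony, and $\iota(k)\ge\lfloor k/(B+D+1)\rfloor$ under partial asynchrony.

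**Theorem 2.** Suppose that Assumption 3 holds, and let $\rho=1/(1+\gamma\theta)$. Then, for all $i$ and $k$,

$$\mathbb E\|x_i^k-x_i^\circ\|^2\le\rho^{\iota(k)}\max_j\|x_j^0-x_j^\circ\|^2+\frac{C_1}{\theta}H\gamma,$$

where $C_1=12Gv+2\Delta(\theta+1/\alpha)$.

*Proof.* See Appendix D.

*Remark 3.* The geometric factor is that of [1, Theorem 3]. Once the error is measured from $\mathbf x^\circ$, the remaining term vanishes with $\gamma$. It is independent of the delays and bounded uniformly in the memory. Proposition 1 shows that the order $H\gamma$ cannot be improved in general.

**Theorem 3.** Suppose that Assumption 3 holds and all nodes use full memory. Then, for every admissible fixed step-size, $\mathbf x^k\to\mathbf x^\circ$ almost surely.

*Proof.* See Appendix E.

### C. Size of the Bias

Now let each batch consist of $b$ samples drawn with replacement from a fixed finite local dataset, and let the batch loss be their average loss. Let $\sigma_i(x)$ be the standard deviation of the single-sample loss at node $i$. Let $a_M$ be the expected maximum of $M$ independent standard normal variables. Thus $a_1=0$, $a_{10}\approx1.54$, and $a_M\sim\sqrt{2\ln M}$.

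**Theorem 4.** Suppose that the single-sample losses and the $h_i$ are twice continuously differentiable, and that the objective of (1) has a positive definite Hessian $\Lambda$ at $\mathbf x^\star$. Suppose also that $\sigma_i(x_i^\star)>0$ and $M_i<\infty$ for all $i$. Then, as $b\to\infty$,

$$\mathbf x^\circ=\mathbf x^\star-\frac1{\sqrt b}\,\Lambda^{-1}\big(a_{M_i}\nabla\sigma_i(x_i^\star)\big)_{i=1}^n+o(b^{-1/2}).$$

*Proof.* See Appendix F.

*Remark 4.* To first order, history adds the penalty $a_{M_i}\sigma_i(x_i)/\sqrt b$ to the local cost. Such a penalty is familiar from distributionally robust learning [12]. The bias has the exact order $b^{-1/2}$ unless $\nabla\sigma_i(x_i^\star)=0$ at every node with $M_i\ge2$.

## V. Examples

### A. An Exactly Solvable Problem

Let $d=1$, $h_i(x)=x^2/2$, $x_i^0\in[0,1]$ and $c_i=-\infty$. Every node has memory $M$ and $N\ge2$ batches. One *special* batch has loss $2-x$, and the others have loss $0$. Then

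$$x_i^\star=1/N,\qquad x_i^\circ=1-(1-1/N)^M,$$

where $x_i^\circ=1$ if $M=\infty$. Neither point depends on $\alpha$.

**Proposition 1.** In this example:

1. $\mathbb Ex_i^k\to x_i^\circ$ for every network, schedule, and admissible step-size.
2. If $n=1$, $M=N$ and $\gamma\le1/M$, then $\lim_k\mathbb E(x_1^k-x_1^\circ)^2\ge M\gamma/100$.

*Proof.* See Appendix G.

Here one may take $\bar z=0$, $r=G=2$, $\Delta=4$ and $\theta=1$ for every $N$. Since $H\le M$, part 2 shows that Theorem 2 has the right order.

Part 1 explains the constant in [1]. The proof of [1, Lemma 2] produces the term $\sqrt M\sigma^\star$, where $\sigma^\star$ is the standard deviation of a batch loss at the solution. As $M=N\to\infty$, both $\sigma^\star\le2/\sqrt M$ and the gradient variance tend to zero, yet the bias tends to $1-1/e$. Hence $\sqrt M$ cannot be replaced by $o(\sqrt M)$.

### B. Logistic Regression

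Consider the loss $\ln(1+e^{-ya^Tx})$ for a feature vector $a$ and a label $y\in\{\pm1\}$. Let $h_i=\lambda\|\cdot\|_1$ with $\lambda>0$, take $\bar z=0$, and draw batches of size $b$ with replacement.

**Proposition 2.** Suppose that each node satisfies one of the following conditions:

1. $M_i=\infty$, and no $x$ satisfies $ya^Tx>0$ for all local samples.
2. Among the local samples with any given feature vector, each label has frequency at least $\eta>0$, and $(1-\eta^b)^{M_i}\le1/2$.

Then $\mathbf x^\circ=\mathbf 0$ is the unique minimizer of $\Psi$, and Assumption 3 holds with $\theta=2\lambda/r$.

*Proof.* See Appendix H.

In contrast, $\mathbf 0$ solves (1) only if $\|\nabla f_i(0)\|_\infty\le\lambda$ for every $i$. For $b=1$ and $M_i=10$, condition 2 holds with $\eta=0.07$, whatever the features and however small $\lambda$ is. With full memory and nonseparable local data, Theorem 3 gives almost sure convergence to the zero classifier for every batch size. These statements concern the long run, and do not conflict with the 150-iteration experiments with $b=100$ in [1].

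### C. Removing the Bias

The solution of (1) can be recovered by lowering every old cut by a constant $\beta_i\ge0$:

$$m_i^k=\max\{c_i,\ \ell_i^k,\ \ell_i^t-\beta_i:t\in S_i^k\setminus\{k\}\}. \tag{5}$$

**Proposition 3.** Suppose that each $f_i+h_i$ is $\theta$-strongly convex and

$$\beta_i\ge\max_\xi F_i(x_i^\star;\xi)-\min_\xi F_i(x_i^\star;\xi). \tag{6}$$

Then, for model (5) with any memories,

$$\mathbb E\|x_i^k-x_i^\star\|^2\le\rho^{\iota(k)}\max_j\|x_j^0-x_j^\star\|^2+4Gv\gamma/\theta.$$

Condition (6) is sharp. In the example of Section V-A with $n=1$ and full memory, every smaller $\beta_1$ gives $\liminf_kx_1^k\ge\min\{1,2-\beta_1\}>x_1^\star$ almost surely.

*Proof.* See Appendix I.

## VI. Conclusion

Reusing sampled cuts changes the problem that a bundle method solves. A window of $M$ cuts replaces the mean loss by the expected maximum of $M$ batch losses, and aggregation replaces it by the worst batch loss. Smaller step-sizes do not undo this change, while lowering the old cuts does.

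Two quantitative questions remain. We do not know whether the exponent $1/3$ in Theorem 1 is optimal. Also, for aggregate models our bounds are informative only when $\gamma N_i\ln N_i$ is small, which is restrictive when there are many possible batches. Their general behavior at larger step-sizes is open.

## Appendix

Set $\hat w_{ij}=\gamma w_{ij}/\alpha$ for $j\ne i$ and $\hat w_{ii}=1-\gamma(1-w_{ii})/\alpha$. These weights are nonnegative and sum to one over $j$. They satisfy $\hat w_{ii}\ge\gamma L_i$ and

$$x_i^k-\gamma q_i^k=\sum_j\hat w_{ij}x_j^{s_{ij}^k}.$$

For $k\in\mathcal K_i$ and $z\in X_i$, optimality in (2) gives

$$\begin{aligned}\langle x_i^{k+1}-x_i^k+\gamma q_i^k,\ x_i^{k+1}-z\rangle&\le\gamma\big[(m_i^k+h_i)(z)-(m_i^k+h_i)(x_i^{k+1})\big]\\&=\gamma\big[\psi_i(z)-\psi_i(x_i^{k+1})+\varepsilon_i^k(z)\big].\end{aligned} \tag{7}$$

By convexity, and by induction for aggregate models,

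$$\ell_i^k\le m_i^k\le\max_{t\in S_i^k}F_i(\cdot;\xi_i^t)\le R_i^\infty. \tag{8}$$

### A. Proof of Lemma 1

Suppose that all iterates up to index $k$ lie in $\Omega$. Let $k\in\mathcal K_i$ and write $x^+=x_i^{k+1}$. For $z=\bar z$, twice the left side of (7) equals

$$\|x^+-\bar z\|^2+\sum_j\hat w_{ij}\Big(\|x^+-x_j^{s_{ij}^k}\|^2-\|x_j^{s_{ij}^k}-\bar z\|^2\Big).$$

This is at least $\|x^+-\bar z\|^2+\gamma L_i\|x^+-x_i^k\|^2-r^2$. By (8) and smoothness,

$$m_i^k(x^+)\ge F_i(x^+;\xi_i^k)-\tfrac{L_i}2\|x^+-x_i^k\|^2.$$

Substituting both bounds into (7) yields

$$\|x^+-\bar z\|^2\le r^2+2\gamma\big[R_i^\infty(\bar z)+h_i(\bar z)-F_i(x^+;\xi_i^k)-h_i(x^+)\big].$$

If the bracket is negative, then $x^+\in\Omega$. Otherwise $x^+$ belongs to the set (4), which lies in $\Omega$. This completes the induction.

All cuts are therefore $G$-Lipschitz. An affine minorant of a $G$-Lipschitz function on $\mathbb R^d$ is $G$-Lipschitz, so all models are too. Finally, $\|q_i^k\|\le2r/\alpha$, and (7) with $z=x_i^k$ gives $\|x^+-x_i^k\|^2\le\gamma v\|x^+-x_i^k\|$. ∎

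### B. Proof of Lemma 2

Drop the index $i$, and write $S=S_i^k$ and $U=\max_{t\in S}F(\cdot;\xi^t)$. Let $\mathcal A$ be the event that some batch is not drawn in $S$.

Read the draws in $S$ backwards from $k$. Let $\tau$ be the number needed to see every batch, with $\tau=|S|$ on $\mathcal A$. Then $\tau$ has the law of $\min\{|S|,T\}$, so

$$|S|\,\mathbb P(\mathcal A)\le\mathbb E\tau\le H. \tag{9}$$

**Step 1: Decoupling.** The random function $\varphi=R^\infty-U$ is $2G$-Lipschitz on $\Omega$, and is identically zero outside $\mathcal A$. Its mean $\bar\varphi=R^\infty-R^{|S|}$ is therefore $2G\mathbb P(\mathcal A)$-Lipschitz on $\Omega$. Independence gives $\mathbb E\varphi(z')=\mathbb E\bar\varphi(z')$. Replacing $z'$ by $z$ on each side and using (9), we obtain

$$\big|\mathbb EU(z)-\mathbb ER^{|S|}(z)\big|\le4G\,\mathbb P(\mathcal A)\,\kappa|S|\gamma\le4G\kappa H\gamma. \tag{10}$$

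Since $m^k\le U$ and $R^{|S|}\le R$,

$$\mathbb E(m^k-R)(z)\le4G\kappa H\gamma. \tag{11}$$

For deterministic $z$, we have $\mathbb EU(z)=R^{|S|}(z)$, so (11) holds with $\kappa=0$.

**Step 2: The model retains recent losses.** Let $t$ be one of the last $\tau$ elements of $S$. The node makes at most $\tau$ moves from $x^t$ to $x^{k+1}$, each of length at most $v\gamma$. We claim that

$$m^k(x^{k+1})\ge F(x^t;\xi^t)-Gv\gamma\tau.$$

For a window model, this follows from $m^k\ge\ell^t$.

For an aggregate model, follow the value of the current model at the current iterate. It starts at $m^t(x^t)\ge F(x^t;\xi^t)$. Each move lowers it by at most $Gv\gamma$. A change of model cannot lower it, because $\hat m$ agrees with the previous model at the current iterate. This proves the claim.

Also, $F(x^t;\xi^t)\ge F(x^{k+1};\xi^t)-Gv\gamma\tau$. The last $\tau$ draws contain every batch drawn in $S$, so maximizing over $t$ gives

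$$m^k(x^{k+1})\ge U(x^{k+1})-2Gv\gamma\tau. \tag{12}$$

**Step 3: Conclusion.** The point $x^{\min S}$ is independent of the draws in $S$. Apply (10) with $x^{k+1}$, $x^{\min S}$ and $v$ in place of $z$, $z'$ and $\kappa$. Together with (9) and (12), this gives

$$\mathbb E(R^{|S|}-m^k)(x^{k+1})\le6GvH\gamma.$$

If $|S|=M$, then $R=R^{|S|}$. Otherwise, $|S|=|\mathcal K\cap[0,k]|<M$, and on $\Omega$,

$$R-R^{|S|}\le\bar\varphi\le\Delta\mathbb P(\mathcal A)=\delta^k.$$

Adding (11) proves the lemma. ∎

### C. Proof of Theorem 1

Below, $C$ denotes constants with the dependence allowed in the theorem.

The bounds $\psi_i\ge\min_\xi F_i(\cdot;\xi)+h_i$ and $\Psi^\circ\le\sum_i(R_i^\infty+h_i)(\bar z)$ show, by coercivity, that $\|\mathbf x^\circ\|\le C$ and $|\Psi^\circ|\le C$. On $\mathcal X=\prod_i(\Omega\cap X_i)$, the function $\Psi-\Psi^\circ$ is thus $C$-Lipschitz and bounded by $C$.

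Put $\mu=(H\gamma)^{1/3}$. We may assume $\mu\le\min\{1,\alpha/2\}$, since otherwise the claim follows by enlarging $C$. Note that $\gamma\le\mu^3$.

**Step 1: The envelope.** Since $0\preceq Q\preceq2I/\alpha$, the matrix $A=I/\mu-Q$ satisfies $0\preceq A\preceq I/\mu$. Define

$$\Phi(\mathbf x)=\min_{\mathbf y}\ \Psi(\mathbf y)+\tfrac12\|\mathbf y-\mathbf x\|_A^2.$$

The minimizer $P(\mathbf x)$ has blocks $P_i(\mathbf x)=\operatorname{prox}_{\mu\psi_i}((\mathbf x-\mu Q\mathbf x)_i)$. Hence $P$ is nonexpansive, $\Gamma(\mathbf x)=(\mathbf x-P(\mathbf x))/\mu$ is $2/\mu$-Lipschitz, and

$$\Gamma_i(\mathbf x)-(Q\mathbf x)_i\in\partial\psi_i(P_i(\mathbf x)). \tag{13}$$

Fix $\mathbf x\in\mathcal X$, and omit it from $P$ and $\Gamma$. The point $(\mathbf x-\mu Q\mathbf x)_i$ is a convex combination of the $x_j$, so the proximal inequality gives

$$\|P_i-\bar z\|^2\le r^2+2\mu[\psi_i(\bar z)-\psi_i(P_i)].$$

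Either the bracket is negative or $P_i$ belongs to the set (4). In both cases $P_i\in\Omega$, so $P\in\mathcal X$. Testing (13) at $x_i$ gives $\|\Gamma_i\|\le v$. Consequently,

$$\Psi^\circ\le\Psi(P)\le\Phi(\mathbf x)\le\Psi(\mathbf x)\le\Phi(\mathbf x)+C\mu. \tag{14}$$

By (13), $A(\mathbf x-P)=(I-\mu Q)\Gamma\in\partial\Psi(P)$. Testing this at $\mathbf x^\circ$ yields

$$\Psi^\circ\ge\Psi(P)+\|\mathbf x-P\|_A^2-\|\Gamma\|\,\|\mathbf x-\mathbf x^\circ\|\ge\Phi(\mathbf x)-C\|\Gamma\|. \tag{15}$$

Finally, using $P$ as a trial point in the definition of $\Phi(\mathbf x+\mathbf u)$ gives

$$\Phi(\mathbf x+\mathbf u)\le\Phi(\mathbf x)+\langle(I-\mu Q)\Gamma,\mathbf u\rangle+\|\mathbf u\|^2/(2\mu). \tag{16}$$

**Step 2: One update.** Write $\Gamma^k=\Gamma(\mathbf x^k)$ and $\mathbf u^k=\mathbf x^{k+1}-\mathbf x^k$. For $k\in\mathcal K_i$, take $z=P_i(\mathbf x^k)$, so that $x_i^{k+1}-z=u_i^k+\mu\Gamma_i^k$. By (7) and (13),

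$$\big\langle u_i^k+\gamma\Gamma_i^k+\gamma(q_i^k-(Q\mathbf x^k)_i),\ u_i^k+\mu\Gamma_i^k\big\rangle\le\gamma\varepsilon_i^k(z).$$

We have $\|q_i^k-(Q\mathbf x^k)_i\|\le Dv\gamma/\alpha$, $\|x_i^{k+1}-z\|\le2r$, and $|\langle\Gamma_i^k,u_i^k\rangle|\le v^2\gamma$. Therefore

$$\mu\langle\Gamma_i^k,u_i^k\rangle\le-\gamma\mu\|\Gamma_i^k\|^2+C\gamma^2+\gamma\varepsilon_i^k(z).$$

Partial asynchrony gives $k-\min S_i^k\le(B+1)|S_i^k|$. Hence Lemma 2 applies with $z'=P_i(\mathbf x^{\min S_i^k})$ and $\kappa=\sqrt n\,v(B+1)$. Since $H\gamma=\mu^3$,

$$\mathbb E\langle\Gamma_i^k,u_i^k\rangle\le-\gamma\mathbb E\|\Gamma_i^k\|^2+C\gamma\mu^2+\gamma\delta_i^k/\mu. \tag{17}$$

**Step 3: One round of updates.** Define

$$V^k=\mathbb E\Phi(\mathbf x^k)-\Psi^\circ+\frac\gamma\mu\sum_ie_i^k.$$

The last term is at most $n\Delta\mu^2$, so $0\le V^k\le C$.

Every node updates at some $t\in[k,k+B]$. Throughout this interval, $\|\Gamma^t-\Gamma^k\|\le C\gamma/\mu\le C\mu^2$ and $\|\Gamma^t\|\le C$. Summing (16) over the interval and using (17), we obtain

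$$\begin{aligned}V^{k+B+1}&\le V^k-\gamma\mathbb E\|\Gamma^k\|^2+C\gamma\mu\,\mathbb E\|\Gamma^k\|+C\gamma\mu^2\\&\le V^k-\tfrac\gamma2\mathbb E\|\Gamma^k\|^2+C\gamma\mu^2.\end{aligned}$$

By (15), $(V^k)^2\le C\mathbb E\|\Gamma^k\|^2+C\mu^2$. Thus there are constants $c,C_2>0$ such that

$$V^{k+B+1}\le V^k-c\gamma(V^k)^2+C_2\gamma\mu^2.$$

Decrease $c$ so that $cV^k+\sqrt{cC_2}\le1$ for all $k$. Put $\omega=\mu\sqrt{C_2/c}$ and $Y^k=V^k-\omega$. Then

$$Y^{k+B+1}\le\big(1-c\gamma(V^k+\omega)\big)Y^k,$$

and the factor is nonnegative.

Along a progression of step $B+1$, once $Y$ is nonpositive it stays so. While it remains positive, $1/Y$ increases by at least $c\gamma$ per step. Hence, for $k>B$,

$$V^k\le\omega+\frac1{c\gamma\lfloor k/(B+1)\rfloor}.$$

The theorem follows from (14). For $1\le k\le B$, it follows from boundedness and $\gamma\le1$. ∎

### D. Proof of Theorem 2

We use the standard argument for asynchronous contractions [7].

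**Lemma 3.** Let real numbers $Y_i^k$ satisfy $Y_i^{k+1}=Y_i^k$ for $k\notin\mathcal K_i$, and

$$(1+\gamma\theta)Y_i^{k+1}\le\sum_j\hat w_{ij}Y_j^{s_{ij}^k}+\gamma\zeta_i^k\quad\text{for }k\in\mathcal K_i.$$

1. If all $\zeta_i^k\le0$, then $Y_i^k\le\rho^{\iota(k)}\max_j(Y_j^0)_+$.
2. If the $Y_i^k$ are bounded and $\limsup_k\zeta_i^k\le0$ for all $i$, then $\limsup_kY_i^k\le0$.

*Proof.* For part 1, let $\bar Y=\max_j(Y_j^0)_+$. Induction on $k$ gives $Y_i^k\le\bar Y$. Suppose that all values with index at least $k_l$ are at most $\rho^l\bar Y$. Every value with index at least $k_{l+1}$ was produced by an update that read only such values, so it is at most $\rho^{l+1}\bar Y$.

For part 2, fix $\epsilon>0$. Apply the same induction to $Y_i^k-\epsilon/\theta$, starting from a nonnegative uniform bound and an epoch after which all $\zeta_i^k\le\epsilon$. Then let $\epsilon\to0$. ∎

Fix $k\in\mathcal K_i$. Put $u^+=x_i^{k+1}-x_i^\circ$ and $u_j=x_j^{s_{ij}^k}-x_j^\circ$. Then

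$$x_i^{k+1}-x_i^k+\gamma\big(q_i^k-(Q\mathbf x^\circ)_i\big)=u^+-\sum_j\hat w_{ij}u_j.$$

Inequality (7) with $z=x_i^\circ$ and Assumption 3 give

$$\Big\langle u^+-\sum_j\hat w_{ij}u_j,\ u^+\Big\rangle\le-\tfrac{\gamma\theta}2\|u^+\|^2+\gamma\varepsilon_i^k(x_i^\circ).$$

Using $2\langle u_j,u^+\rangle\le\|u_j\|^2+\|u^+\|^2$, we obtain

$$(1+\gamma\theta)\|u^+\|^2\le\sum_j\hat w_{ij}\|u_j\|^2+2\gamma\varepsilon_i^k(x_i^\circ). \tag{18}$$

Define $V_i^k=\mathbb E\|x_i^k-x_i^\circ\|^2+2\gamma e_i^k$, which changes only when node $i$ updates. At an update, $e_i^k=\delta_i^k+e_i^{k+1}$ and $1-\hat w_{ii}\le\gamma/\alpha$. Hence (18) and Lemma 2 yield

$$\begin{aligned}(1+\gamma\theta)V_i^{k+1}&\le\sum_j\hat w_{ij}V_j^{s_{ij}^k}+12GvH\gamma^2+2\gamma(1-\hat w_{ii})e_i^k+2\gamma^2\theta e_i^{k+1}\\&\le\sum_j\hat w_{ij}V_j^{s_{ij}^k}+C_1H\gamma^2.\end{aligned}$$

Apply part 1 of Lemma 3 to $Y_i^k=V_i^k-C_1H\gamma/\theta$. Since $C_1/\theta\ge2\Delta$, we have $Y_i^0\le\|x_i^0-x_i^\circ\|^2$, and the theorem follows. ∎

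### E. Proof of Theorem 3

We randomize the classical compactness argument for cutting planes [13]. Fix $i$ and $\epsilon>0$. Partition $\Omega$ into finitely many Borel cells of diameter at most $\epsilon$. Say that an update $k\in\mathcal K_i$ visits the cell containing $x_i^k$.

The point $x_i^k$ is determined before $\xi_i^k$ is drawn. Thus, for a given cell and batch, the probability that $j$ visits occur and the first $j$ all miss that batch is at most $(1-1/N_i)^j$. Almost surely, every cell visited infinitely often therefore receives a cut from every batch. From then on, $m_i^k\ge R_i^\infty-2G\epsilon$ on that cell.

For $k\in\mathcal K_i$, the point $x_i^{k+1}$ is the location of the next visit. For all large $k$, it consequently lies in a cell that already has all these cuts. Since $m_i^k\le R_i^\infty$, we get $\varepsilon_i^k(x_i^\circ)\le2G\epsilon$ for all large $k$.

Letting $\epsilon\to0$ along a sequence gives $\limsup_k\varepsilon_i^k(x_i^\circ)\le0$ almost surely. Now apply part 2 of Lemma 3 to (18), using Lemma 1 for boundedness. ∎

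### F. Proof of Theorem 4

The convex function

$$J_b(\mathbf u)=b\big[\Psi(\mathbf x^\star+\mathbf u/\sqrt b)-\Psi(\mathbf x^\star)\big]$$

is minimized at $\sqrt b(\mathbf x^\circ-\mathbf x^\star)$. We compute its pointwise limit. The objective of (1) contributes $\frac12\mathbf u^T\Lambda\mathbf u+o(1)$. It remains to treat $R_i-f_i$.

Fix $i$. For independent batches $\xi_j$, $j\le M_i$, let $Z_j(x)=\sqrt b\,(F_i(x;\xi_j)-f_i(x))$. Then $R_i-f_i=b^{-1/2}\mathbb E\max_jZ_j$. Put $Z_j^\star=Z_j(x_i^\star)$ and $Y_j=\langle\nabla Z_j(x_i^\star),u_i\rangle$. Taylor's formula gives

$$Z_j(x_i^\star+u_i/\sqrt b)=Z_j^\star+(Y_j+E_j)/\sqrt b,$$

where $E_j$ is a sum of $b$ independent centered terms, each of size $O(1/b)$. Thus $\mathbb E|E_j|=O(b^{-1/2})$. The contribution of $R_i-f_i$ to $J_b$ is therefore $\mathbb E\chi_b+o(1)$, where

$$\chi_b=\sqrt b\,\Big[\max_j\big(Z_j^\star+Y_j/\sqrt b\big)-\max_jZ_j^\star\Big].$$

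Write $\sigma=\sigma_i(x_i^\star)$ and $g=\langle\nabla\sigma_i(x_i^\star),u_i\rangle$. By the central limit theorem, the pairs $(Z_j^\star,Y_j)$ converge jointly in law to independent centered Gaussian pairs $(\bar Z_j,\bar Y_j)$. They satisfy $\operatorname{Var}\bar Z_j=\sigma^2$ and $\operatorname{Cov}(\bar Z_j,\bar Y_j)=\sigma g$, as is seen by differentiating $\sigma_i^2$.

By the Skorokhod representation, we may take this convergence to be almost sure. Since $\sigma>0$, the maximum of the $\bar Z_j$ is almost surely attained at a unique index $j^*$, and so $\chi_b\to\bar Y_{j^*}$. Moreover, $|\chi_b|\le\max_j|Y_j|$ is bounded in $L^2$, so the expectations converge.

Each $\bar Y_j$ equals $(g/\sigma)\bar Z_j$ plus a centered variable independent of all the $\bar Z_l$. Hence $\mathbb E\bar Y_{j^*}=a_{M_i}g$, and

$$J_b(\mathbf u)\to\tfrac12\mathbf u^T\Lambda\mathbf u+\sum_ia_{M_i}\langle\nabla\sigma_i(x_i^\star),u_i\rangle.$$

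Pointwise convergence of finite convex functions to a finite limit is uniform on compact sets [14, Theorem 10.8]. Take any sphere centered at the unique minimizer of the limit. For large $b$, $J_b$ is larger everywhere on the sphere than at its center. By convexity, all minimizers of $J_b$ then lie inside the sphere. ∎

### G. Proof of Proposition 1

Let $Z_i^k=1$ if the special batch is drawn in $S_i^k$, and $Z_i^k=0$ otherwise. Then $m_i^k(x)=Z_i^k(2-x)$ for $x<2$, and

$$(1+\gamma)x_i^{k+1}=\sum_j\hat w_{ij}x_j^{s_{ij}^k}+\gamma Z_i^k. \tag{19}$$

Both facts follow by induction. The point given by (19) lies in $[0,1]$ and satisfies the optimality condition of (2). For an aggregate model, once the special batch has been drawn, the only affine minorant that touches the model at a point of $[0,1]$ is $2-x$. This cut is therefore retained.

Since $\mathbb EZ_i^k\to x_i^\circ$, part 1 follows from part 2 of Lemma 3, applied to $|\mathbb Ex_i^k-x_i^\circ|$ with $\theta=1$.

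For part 2, (19) reads $x^{k+1}=\rho x^k+(1-\rho)Z^k$ with $\rho=1/(1+\gamma)$. Once the window is full, $Z^k$ is stationary. With $\pi=1-1/M$, its autocovariance is $\pi^{M+|j|}-\pi^{2M}$ at lags $|j|\le M$, and zero at larger lags. Hence

$$\lim_k\operatorname{Var}x^k=\frac\gamma{2+\gamma}\sum_{|j|\le M}\rho^{|j|}\big(\pi^{M+|j|}-\pi^{2M}\big).$$

All terms are nonnegative, and at least $M$ of them have $|j|\le M/2$. Since $1/4\le\pi^M\le1/e$ and $\gamma M\le1$, each of these is at least $e^{-1/2}(1-e^{-1/2})/8>1/40$. Finally, $2+\gamma\le5/2$. ∎

### H. Proof of Proposition 2

Fix a node and a point $x$. Let $Y(\xi)$ be the average of $-ya^Tx$ over the batch $\xi$. Convexity gives $F_i(x;\xi)\ge\ln2+Y(\xi)/2$, and $R_i(0)=\ln2$. We show that $R_i(x)\ge\ln2$.

Under condition 1, some sample has $ya^Tx\le0$. The batch that repeats this sample has $Y\ge0$, which suffices.

Under condition 2, we may assume $M_i<\infty$, since otherwise condition 1 holds. Condition on the feature vectors in $M_i$ independent batches. Let $t_j$ be the average of $|a^Tx|$ in batch $j$, and let $t=\min_jt_j$.

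Always $Y(\xi_j)\ge-t_j$, so $\max_jY(\xi_j)\ge-t$. Independently for each $j$, the event $Y(\xi_j)=t_j$ has probability at least $\eta^b$. If one of these events occurs, then $\max_jY(\xi_j)\ge t$. The conditional expectation of the maximum is therefore at least

$$t\big(1-2(1-\eta^b)^{M_i}\big)\ge0.$$

In both cases, $\psi_i(x)-\psi_i(0)\ge\lambda\|x\|_1$. Thus $\mathbf 0$ is the unique minimizer of $\Psi$. On $\Omega$ we have $\|x\|_1\ge\|x\|^2/r$, which gives Assumption 3. ∎

### I. Proof of Proposition 3

Model (5) satisfies (8), so the proof of Lemma 1 applies. The derivation of (18) also applies, with $f_i$ and $\mathbf x^\star$ in place of $R_i$ and $\mathbf x^\circ$.

By (6), $m_i^k(x_i^\star)\le F_i(x_i^\star;\xi_i^k)$, so $\mathbb Em_i^k(x_i^\star)\le f_i(x_i^\star)$. Since $m_i^k\ge\ell_i^k$ and $\xi_i^k$ is independent of $x_i^k$,

$$\mathbb Em_i^k(x_i^{k+1})\ge\mathbb Ef_i(x_i^k)-Gv\gamma\ge\mathbb Ef_i(x_i^{k+1})-2Gv\gamma.$$

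The last term of (18) thus has mean at most $4Gv\gamma^2$. The bound follows from part 1 of Lemma 3, applied to $\mathbb E\|x_i^k-x_i^\star\|^2-4Gv\gamma/\theta$.

In the example, the right side of (6) equals $2-1/N$. Let $\beta_1$ be smaller, and put $\bar x=\min\{1,2-\beta_1\}>1/N$. Almost surely, the special batch is eventually drawn. From then on, model (5) has slope $-1$ on $x<2-\beta_1$. Hence either $x_1^{k+1}\ge2-\beta_1$ or $x_1^{k+1}=(x_1^k+\gamma)/(1+\gamma)$. In both cases,

$$(\bar x-x_1^{k+1})_+\le\frac{(\bar x-x_1^k)_+}{1+\gamma},$$

so $\liminf_kx_1^k\ge\bar x$. ∎
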